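# The maximum and the concave majorant of the second-order Anderson-Darling process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang and Kuriki attached a Gaussian process to each of their generalized Anderson-Darling statistics and found the law of its $L^2$ norm. We show that the second-order process $Y$, which is differentiable and not Markov, also has an explicitly solvable least concave majorant. After a projective change of coordinates, the faces of the majorant form a branching Poisson process. The supporting lines form a Markov process whose transition transforms are obtained from one cubic equation. As a consequence, if $Y$ attains its maximum $H$ at $\Theta$, then $\sqrt{12}\,H$ and $2H(2\Theta-1)/\sqrt{\Theta(1-\Theta)}$ are independent, the first half-normal and the second standard normal. This gives closed-form null limits for the corresponding maximum-type test and its change-point estimate. The proofs rest on a Wald identity that holds at points of tangency.

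## 1. Introduction

### 1.1. Scope and summary

The Brownian bridge is solvable in two ways. Its eigenvalues give the limit laws of quadratic goodness-of-fit statistics. Its supporting lines give those of Smirnov's statistic and of estimators under monotonicity. This paper shows that one of the integrated processes of Hwang and Kuriki (2024), designed to be solvable in the first way, is also solvable in the second.

**The second-order Anderson-Darling process.** Let $X_1,\dots,X_N$ be independent and, under the null hypothesis, uniform on $[0,1]$. The second template function $\tau_2(\cdot\,;x)$ of Hwang and Kuriki is $(x-\cdot)_+$ minus its $L^2[0,1]$ projection on the polynomials of degree at most one. Put $g_x=\tau_2(\cdot\,;x)/(x(1-x))$. This V-shaped function is linear on $[0,x]$ and on $[x,1]$, with
$$g_x(0)=1-x,\qquad g_x(x)=-2x(1-x),\qquad g_x(1)=x. \tag{1.1}$$
The generalized Anderson-Darling (GAD) statistic of order $m=2$ is $\int_0^1Y_N(x)^2\,dx$, where $Y_N$ and its null limit are
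$$Y_N(x)=\frac1{\sqrt N}\sum_{1\le i\le N}g_x(X_i),\qquad Y(x)=\int_0^1g_x(t)\,dW(t).$$
Here $W$ is a standard Brownian motion. The GAD process $Y$ is continuous on $[0,1]$, vanishes at both ends, and is $C^1$ in between. Theorem 2.2 of Hwang and Kuriki (2024) gives
$$\operatorname{Cov}(Y(x),Y(y))=\frac{x(1-y)}{y(1-x)}\cdot\frac{3y-x-2xy}{6}\qquad(0<x\le y<1). \tag{1.2}$$

**The question.** Hwang and Kuriki note that the integral in such statistics can be replaced by a maximum, and that the maximizer then estimates a change-point. They do not study the resulting distributions. The classical Anderson-Darling process is unbounded, so $m=2$ is the first order for which the limiting maximum is finite.

How high is this maximum, and where is it attained? More generally, what is the joint law of all the supporting lines
$$\ell_{a,b}(x)=a(1-x)+bx$$
of $Y$? This is the law of the least concave majorant $\widehat Y$.

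**Contributions of this paper.** We determine the law of $\widehat Y$ completely (Theorems 3.1 and 3.2). From it we derive the joint density of the maximum and the maximizer of $Y(x)-\gamma x$ for every $\gamma$ (Theorem 4.1). Table 1.1 compares the answers with the classical ones. A *face* of a majorant is a maximal nondegenerate interval on which it is linear.

*Table 1.1. Supporting lines of the two processes. The first two rows for $Y$ are a reformulation of a formula of McKean (1963).*

| | Brownian bridge | GAD process $Y$ |
|---|---|---|
| Probability of staying below $\ell_{a,b}$ | $1-e^{-2ab}$ | $\operatorname{erf}\sqrt{6ab}$ |
| Maximum $H$ | $4H^2\sim\chi^2_2$ | $12H^2\sim\chi^2_1$ |
| Density of the maximizer | $1$ | $\dfrac{\sqrt3}{2\pi(1-x+x^2)\sqrt{x(1-x)}}$ |
| Faces, in the coordinate $t=x/(1-x)$ | Poisson process | branching Poisson process |
| Number of faces longer than $\varepsilon$ in a compact subinterval of $(0,1)$ | bounded | $(C+o(1))\varepsilon^{-1/2}$, $C$ random |

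In the branching process, each face gives birth to faces of smaller slope at a rate proportional to its own length. One consequence is that the partition of $[0,1]$ into faces already determines $\widehat Y$ (Corollary 3.2).

Our results are for $m=2$; Remark 3.1 explains why the method stops there. For the two-sided maximum we give close bounds but no exact formula.

**Organization of the paper.** Section 2 relates $Y$ to the running average of Brownian motion and collects the known facts that we use. Section 3 proves the Wald identity and derives the law of the majorant. Section 4 treats the maximum, the maximizer and their sample versions.

### 1.2. A brief review of related literature

**Concave majorants.** Doob (1949) found the probability that Brownian motion stays below a line. Groeneboom (1983) showed that the faces of its majorant form a Poisson process. Pitman and Uribe Bravo (2012) proved a version for Lévy processes, and Ouaki and Pitman (2022) studied the Markov structure of the Brownian case. These results rely on independent increments, which our process lacks.

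**Integrated Brownian motion.** Our only explicit input is McKean's (1963) law of the first return to zero of integrated Brownian motion. Lachal (1996) and Burkhardt (2008) treated this process with a parabolic drift, and Lemma 2.2 below is equivalent to a no-return probability computed by Burkhardt. Bridges of integrated Brownian motion and their time inversions are discussed by Lachal (2011). Majumdar, Rosso and Zoia (2010) found the law of the maximizer of the unweighted integral of a Brownian bridge. Other maximum-type tests based on integrated empirical measures appear in Sadhanala et al. (2019).

**Sticky particles.** The closest results concern Burgers' equation with Brownian initial velocity. Sinai (1992) and Bertoin (1998) studied the contacts of $\int_0^tW$ with parabolas of a *fixed* curvature. Bertoin proved that the contact point moves as a subordinator, whose Lévy measure is, up to normalization, the measure $\nu_b$ of Section 3.3. The idea of splitting the path at a tangency comes from his paper. Bertoin (2000) related the motion of the particles to the additive coalescent.

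Our supporting lines correspond to parabolas through the origin with *varying* curvature, and the contact point no longer has independent increments. In the particle model, it is the mass of the leading cluster of a half-line of particles expanding into a vacuum. Valageas (2009) studied this cluster at one fixed time by means of Airy propagators. His calculations cover the single-slope setting of Corollary 3.1, for which we claim no priority.

Markov evolutions in time are known at a fixed position in space; see Bertoin, Giraud and Isozaki (2001) and Menon and Srinivasan (2010). Theorems 3.1 and 3.2 give the joint law at all times along the random path of the front. To our knowledge these two theorems are new, as is the law of the maximizer of $Y$.

## 2. The GAD process and the running average of Brownian motion

Write
$$I(t)=\int_0^tW(s)\,ds,\qquad Z(t)=\frac{I(t)}t,\qquad Z(0)=0.$$
The running average $Z$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$. It satisfies $tZ'(t)=W(t)-Z(t)$, and $Z(t)/t\to0$ almost surely as $t\to\infty$.

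### 2.1. Two representations

**Lemma 2.1.** (i) *The process $Y$ is independent of $(u,v)=(Z(1),W(1)-Z(1))$, and*
$$Z(1)-Z(x)=(1-x)\bigl(\ell_{u,v}(x)-Y(x)\bigr)\qquad(0\le x\le1). \tag{2.1}$$
(ii) *As processes on $[0,1)$,*
$$Y(x)\overset d=(1-x)\,Z\Bigl(\frac x{1-x}\Bigr). \tag{2.2}$$

*Proof.* By the definition of $\tau_2$, the variable $x(1-x)Y(x)$ is the residual of $I(x)$ after regression on $(I(1),W(1))$. This proves the independence. The regression equals
$$(3x^2-2x^3)I(1)+(x^3-x^2)W(1)=ux-x(1-x)\ell_{u,v}(x),$$
and division by $x$ gives (2.1).

For $s\le t$ we have $\operatorname{Cov}(Z(s),Z(t))=s(3t-s)/(6t)$. Substituting $s=x/(1-x)$ and $t=y/(1-y)$, and multiplying by $(1-x)(1-y)$, gives (1.2). This proves (ii). ∎

The map $(t,z)\mapsto(t/(1+t),z/(1+t))$ behind (2.2) sends the line $a+bt$ to $\ell_{a,b}$ and preserves the order of graphs. It therefore sends the concave majorant $\widehat Z$ of $Z$ on $[0,\infty)$ to that of the right-hand side of (2.2).

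### 2.2. The probability of staying below a line

For $u>0$ let $\sigma_u$ be the first time at which $Z=u$. This is the first positive zero of $ut-I(t)$. McKean (1963) showed that $(\sigma_u,W(\sigma_u)-u)$ has the density
$$\frac{\sqrt3\,v}{\pi t^2}\,e^{-2(u^2-uv+v^2)/t}\,\operatorname{erf}\sqrt{6uv/t}\qquad(t,v>0). \tag{2.3}$$
See also Burkhardt (2016, Eq. (20)), where the Brownian motion has variance $2t$.

**Lemma 2.2.** *For $a,b>0$,*
$$\mathbb P(Y<\ell_{a,b}\text{ on }[0,1])=\mathbb P(Z(t)<a+bt\text{ for all }t\ge0)=\operatorname{erf}\sqrt{6ab}.$$

*Proof.* The two probabilities agree by (2.2). Call their common value $p(a,b)$, and let $R_t$ be the event that $Z<Z(t)$ on $[0,t)$. For measurable $\phi\ge0$, the area formula gives
$$\int_0^\infty\phi\bigl(u,\sigma_u,W(\sigma_u)-u\bigr)\,du=\int_0^\infty\phi\bigl(Z(t),t,tZ'(t)\bigr)\mathbf 1_{R_t}\,Z'(t)\,dt.$$
The pair $(Z(t),tZ'(t))$ has variances $t/3$ and covariance $t/6$. Its density at $(u,v)$ is therefore $\frac{\sqrt3}{\pi t}e^{-2(u^2-uv+v^2)/t}$. By (2.1) and scaling, the conditional probability of $R_t$ given this pair is $p(u/\sqrt t,v/\sqrt t)$ for $u,v>0$.

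Taking expectations and comparing with (2.3) shows that $p(a,b)=\operatorname{erf}\sqrt{6ab}$ almost everywhere. Since $p$ is monotone in each variable and the right-hand side is continuous, equality holds everywhere. ∎

### 2.3. Supporting lines

From now on we realize $Y$ as the right-hand side of (2.2). For $b>0$ let
$$M_b=\max_{t\ge0}\,(Z(t)-bt),$$
and let $T_b$ be the largest maximizer. Then $\ell_{M_b,b}$ supports $Y$ at $T_b/(1+T_b)$.

By Lemma 2.2, $M_b>0$ almost surely. Hence $T_b>0$ and $Z'(T_b)=b$, which gives
$$W(T_b)=M_b+2bT_b. \tag{2.4}$$
Comparing the maximizers for two slopes, we obtain
$$(b-c)T_b\le M_c-M_b\le(b-c)T_c\qquad(0<c<b). \tag{2.5}$$
Thus $M$ and $T$ are nonincreasing, and $M$ is locally Lipschitz with $M'=-T$ almost everywhere. Brownian scaling gives
$$(M_b,T_b)\overset d=(M_1/b,\;T_1/b^2). \tag{2.6}$$
By monotonicity, both coordinates tend almost surely to $0$ as $b\to\infty$ and to $\infty$ as $b\to0$. In particular $M_b=\int_b^\infty T_\beta\,d\beta$, so the process $T$ determines $\widehat Z(t)=\inf_b(M_b+bt)$.

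A limit of maximizers is a maximizer. Hence $T$ is left-continuous, and $T_{b+}$ is the smallest maximizer for the slope $b$. The faces of $\widehat Z$ are the nondegenerate intervals $[T_{b+},T_b]$.

We use two standard facts.

- **(F1)** Suppose that a continuous Gaussian process on an interval has increments of positive variance. Then almost surely it does not attain its supremum at two points (Kim and Pollard, 1990, Lemma 2.6).
- **(F2)** Suppose that a $C^1$ process has locally uniformly bounded one-dimensional densities. Then almost surely it has no critical point at a given level (Bulinskaya's lemma; see Azaïs and Wschebor, 2009, Chapter 1).

Both apply to $Z(t)-bt$ on $(0,\infty)$, and (F1) also applies to $Y(x)-\gamma x$ on $(0,1)$.

## 3. The concave majorant

In this section we first find how the path up to a tangency responds to a change of drift. We then let the drift vary with the slope.

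### 3.1. A Wald identity at the points of tangency

For $\theta\ge0$ let $\mathbb P_\theta$ be the law under which $W(t)+2\theta t$ is a standard Brownian motion, so that $\mathbb P_0=\mathbb P$. Under $\mathbb P_\theta$, the process $Z(t)-bt$ has the $\mathbb P$-law of $Z(t)-(b+\theta)t$. We work on the paths with $\limsup_{t\to\infty}W(t)/t\le0$, which carry all these laws.

Write $W^t=(t,W(\cdot\wedge t))$ for the stopped path, and let $\mathcal G_b=\sigma(W^{T_b})$. If $c<b$, then $T_b$ is the largest maximizer of $Z(t)-bt$ on $[0,T_c]$. Hence $\mathcal G_b\subset\mathcal G_c$.

The time $T_b$ is not a stopping time. Nevertheless, the usual likelihood ratio is correct at $T_b$ up to a deterministic factor.

**Lemma 3.1.** *For $b>0$ and $\theta\ge0$, the restriction of $\mathbb P_\theta$ to $\mathcal G_b$ has the $\mathbb P$-density*
$$\Lambda_b(\theta)=\sqrt{1+\theta/b}\;\exp\bigl(-2\theta M_b-2\theta(2b+\theta)T_b\bigr).$$
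*Consequently $\mathbb E(\Lambda_c(\theta)\mid\mathcal G_b)=\Lambda_b(\theta)$ for $0<c<b$.*

*Proof.* Put
$$D(t)=Z(t)-bt,\qquad V(t)=-tD'(t)=D(t)+2bt-W(t),$$
and $q(v,b)=\operatorname{erf}\sqrt{6v_+b}$. Fix $\varepsilon>0$. On the event $\{M_b\ge\varepsilon\}$, let $L_\varepsilon$ be the last time at which $D=\varepsilon\lfloor M_b/\varepsilon\rfloor$.

By (F2), under both $\mathbb P$ and $\mathbb P_\theta$, the process $D$ visits each level $k\varepsilon$ ($k\ge1$) finitely often, and $V\ne0$ at these visits. Let $\tau=\tau_{k,j}$ be the time of the $j$th visit. This is a stopping time. Up to null sets, $\{M_b\ge\varepsilon\}$ is the disjoint union of the events
$$E_{k,j}=\Bigl\{\tau<\infty,\ \max_{[0,\tau]}D<(k+1)\varepsilon\Bigr\}\cap\bigl\{D<k\varepsilon\text{ on }(\tau,\infty)\bigr\},$$
and $L_\varepsilon=\tau$ on $E_{k,j}$.

The first event in this intersection is determined at time $\tau$. To treat the second, let $\widetilde Z$ be the running average of $W(\tau+\cdot)-W(\tau)$. Since $t(k\varepsilon-D(t))=k\varepsilon t+bt^2-I(t)$, we have
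$$(\tau+s)\bigl(k\varepsilon-D(\tau+s)\bigr)=s\bigl(V(\tau)+bs-\widetilde Z(s)\bigr).$$
By the strong Markov property and Lemma 2.2, the second event has conditional $\mathbb P_\theta$-probability $q(V(\tau),b+\theta)$ given the path up to $\tau$.

Now apply Girsanov's theorem at $\tau$, and then use the same conditional probability with $\theta=0$. For measurable $F\ge0$, summation over $k$ and $j$ gives
$$\mathbb E_\theta\bigl[F(W^{L_\varepsilon});M_b\ge\varepsilon\bigr]=\mathbb E\Bigl[F(W^{L_\varepsilon})\,e^{-2\theta W(L_\varepsilon)-2\theta^2L_\varepsilon}\,\frac{q(V(L_\varepsilon),b+\theta)}{q(V(L_\varepsilon),b)};\,M_b\ge\varepsilon\Bigr]. \tag{3.1}$$

Let $\varepsilon\to0$ along a sequence. By (F1), $L_\varepsilon\to T_b$ almost surely under both laws, and so $0<V(L_\varepsilon)\to V(T_b)=0$. The ratio in (3.1) therefore tends to $\sqrt{1+\theta/b}$. It is also bounded by this number, because $\operatorname{erf}$ is concave on $[0,\infty)$.

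Take $F(t,w)$ bounded and continuous, and vanishing when $t+|w(t)|$ is large. Dominated convergence yields
$$\mathbb E_\theta F(W^{T_b})=\sqrt{1+\theta/b}\;\mathbb E\bigl[F(W^{T_b})\,e^{-2\theta W(T_b)-2\theta^2T_b}\bigr].$$
Such functions determine the measures, so (2.4) gives the stated density. The last assertion follows from $\mathcal G_b\subset\mathcal G_c$. ∎

**Remark 3.1.** The factor is deterministic because a tangency fixes both coordinates of the Markov process $(I,W)$ relative to the boundary. For the GAD process of order $m\ge3$, a tangency leaves $m-2$ coordinates free, and this argument does not apply.

### 3.2. The Markov process of supporting lines

**Theorem 3.1.** *Let $0<c<b$ and $\kappa,\lambda\ge0$. Put $r_c=\sqrt{c^2+\lambda}$. The equation*
$$(r_b-b-\kappa)\sqrt{2r_b+b+\kappa}=(r_c-c-\kappa)\sqrt{2r_c+c+\kappa} \tag{3.2}$$
*has a unique positive solution $r_b$, and*
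$$\mathbb E\bigl(e^{-2\kappa M_c-2\lambda T_c}\mid\mathcal G_b\bigr)=\sqrt{\frac{c\,(2r_b+b+\kappa)}{b\,(2r_c+c+\kappa)}}\;e^{-2\kappa M_b-2(r_b^2-b^2)T_b}. \tag{3.3}$$
*In particular, $(M_b,T_b)$ is a Markov process as $b$ decreases, and so is $T_b$ alone.*

In the variable $w=\sqrt{2r_b+b+\kappa}$, the left-hand side of (3.2) is the cubic $\frac12\bigl(w^3-3(b+\kappa)w\bigr)$.

*Proof.* Let $\psi$ solve
$$\psi'(\beta)=\kappa+\sqrt{\beta^2+\psi(\beta)}-\beta\quad(\beta\ge c),\qquad\psi(c)=\lambda. \tag{3.4}$$
The right-hand side is nonnegative, and it is Lipschitz in $\psi\ge0$ uniformly for $\beta\ge c$. So $\psi$ exists on $[c,\infty)$ and is smooth and nonnegative. Put $r=\sqrt{\beta^2+\psi}$ and $\theta=r-\beta\ge0$. Then
$$\psi=\theta(2\beta+\theta),\qquad\psi'=\kappa+\theta.$$
We first prove that
$$\mathbb E\bigl(e^{-2\kappa M_c-2\lambda T_c}\mid\mathcal G_b\bigr)=e^{-2\kappa M_b-2\psi(b)T_b}\exp\Bigl(-\frac12\int_c^b\Bigl(\frac1\beta-\frac1{r(\beta)}\Bigr)d\beta\Bigr). \tag{3.5}$$
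By continuity in $\lambda$, we may assume that $\lambda>0$.

Let $\delta=(b-c)/n$ and $\beta_j=b-j\delta$. A subscript $j$ will denote evaluation at $\beta_j$. Apply Lemma 3.1 between $\beta_j$ and $\beta_{j-1}$ with the constant $\theta_j$, noting that $\theta_j(2\beta_{j-1}+\theta_j)=\psi_j+2\delta\theta_j$. Successive conditioning gives
$$\mathbb E(e^{-2S_n}\mid\mathcal G_b)=\prod_{1\le j\le n}\sqrt{\frac{1+\theta_j/\beta_{j-1}}{1+\theta_j/\beta_j}}, \tag{3.6}$$
where
$$S_n=\sum_{1\le j\le n}\bigl(\theta_j(M_j-M_{j-1})+\psi_jT_j-(\psi_j+2\delta\theta_j)T_{j-1}\bigr).$$
As $n\to\infty$, the product in (3.6) tends to the last factor in (3.5).

Since $\psi_{j-1}-\psi_j=\delta(\kappa+\theta_j)+O(\delta^2)$, summation by parts gives
$$S_n=\lambda T_c-\psi(b)T_b+\kappa(M_c-M_b)+e_n,$$
with
$$e_n=\sum_{1\le j\le n}\Bigl((\theta_j-\kappa)(M_j-M_{j-1}-\delta T_{j-1})+O(\delta^2)T_{j-1}\Bigr).$$
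By (2.5),
$$0\le M_j-M_{j-1}-\delta T_{j-1}\le\delta(T_j-T_{j-1}).$$
Hence $|e_n|\le C\delta T_c$ for a deterministic constant $C$. Once $C\delta\le\lambda$, we have $e^{-2S_n-2\psi(b)T_b}\le1$. Multiplying (3.6) by $e^{-2\psi(b)T_b}$ and using bounded convergence proves (3.5).

It remains to solve (3.4). With $y=\beta+\kappa$ the equation reads $2rr'=r+y$. Therefore
$$(2r+y)'=\frac{2r+y}r,\qquad(r-y)'=-\frac{r-y}{2r}.$$
The first identity evaluates $\int d\beta/r$ as $\log(2r+y)$, which turns (3.5) into (3.3). Together they show that $(r-y)\sqrt{2r+y}$ is constant, which is (3.2). The derivative of this expression in $r$ is $3r/\sqrt{2r+y}>0$, so the positive solution is unique. ∎

**Corollary 3.1.** *For $b>0$ and $\kappa,\lambda\ge0$,*
$$\mathbb E\,e^{-2\kappa M_b-2\lambda T_b}=\sqrt{\frac{3b}{b+\kappa+2\sqrt{b^2+\lambda}}}. \tag{3.7}$$
*The density of $(M_b,T_b)$ is*
$$\rho_b(a,t)=\frac{2\sqrt{3ab}}{\pi\,t^{3/2}}\,e^{-2(a^2/t+ab+b^2t)}\qquad(a,t>0).$$

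*Proof.* Take expectations in (3.3) and let $b\to\infty$. By (3.2), $r_b-b-\kappa\to0$, so $r_b^2-b^2=O(b)$. By (2.6), the exponential factor in (3.3) tends to $1$ in probability, and it is bounded by $1$. This proves (3.7) at the arbitrary slope $c$.

For the density, use
$$\int_0^\infty t^{-3/2}e^{-2a^2/t-2r^2t}\,dt=\sqrt{\pi/2}\;a^{-1}e^{-4ar},\qquad r=\sqrt{b^2+\lambda}.$$
The Laplace transform of $\rho_b$ is then $\sqrt{6b/\pi}\int_0^\infty a^{-1/2}e^{-2a(b+\kappa+2r)}\,da$, which equals (3.7). ∎

### 3.3. The branching structure of the faces

For $b>0$ define the measure
$$\nu_b(ds)=\frac{e^{-2b^2s}}{\sqrt{2\pi s^3}}\,ds\qquad(s>0).$$
We construct generations $\Pi_0,\Pi_1,\dots$ of points $(b,s)\in(0,\infty)^2$ as follows.

1. The ancestors $\Pi_0$ form a Poisson process with intensity $s\,\nu_b(ds)\,db$.
2. Each point $(b_0,s_0)$ of $\Pi_n$ independently has children forming a Poisson process with intensity $s_0\mathbf 1_{\{b<b_0\}}\nu_b(ds)\,db$. All these children form $\Pi_{n+1}$.

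Let $\Pi=\bigcup_n\Pi_n$. This is a Poisson cluster process in the sense of Hawkes and Oakes (1974).

**Theorem 3.2.** *The set of pairs (slope, length) of the faces of $\widehat Z$ has the law of $\Pi$. Moreover, as processes in $b>0$,*
$$T_b\overset d=\sum_{(\beta,s)\in\Pi,\ \beta\ge b}s. \tag{3.8}$$
*Thus $\widehat Z$ is obtained by placing the segments of $\Pi$ end to end from the origin, in decreasing order of slope, and $\widehat Y(x)=(1-x)\widehat Z(x/(1-x))$.*

*Proof.* Let $T_b^{(n)}$ be the part of the sum in (3.8) that comes from $\Pi_n$. Given $\Pi_0,\dots,\Pi_n$, the generation $\Pi_{n+1}$ is Poisson with intensity $T_b^{(n)}\nu_b(ds)\,db$. We have $\int s\,\nu_b(ds)=1/(2b)$ and $\int s^2\nu_b(ds)=1/(8b^3)$. Induction gives $\mathbb ET_b^{(n)}=4^{-n}/(16b^2)$, so the sum in (3.8) is finite.

We shall use the elementary integrals
$$\int(1-e^{-2\lambda s})\,\nu_b(ds)=2\bigl(\sqrt{b^2+\lambda}-b\bigr),\qquad\int(1-e^{-2\lambda s})\,s\,\nu_b(ds)=\frac12\Bigl(\frac1b-\frac1{\sqrt{b^2+\lambda}}\Bigr). \tag{3.9}$$
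For a function $h\ge0$ define
$$\mathcal Ah(b)=\int_0^b\bigl(\sqrt{\beta^2+h(\beta)}-\beta\bigr)\,d\beta,\qquad\mathcal Jh=\frac12\int_0^\infty\Bigl(\frac1\beta-\frac1{\sqrt{\beta^2+h(\beta)}}\Bigr)d\beta.$$

Fix $0<b_1<\dots<b_k$ and $\lambda_1,\dots,\lambda_k\ge0$, and put $f=\sum_j\lambda_j\mathbf 1_{[b_j,\infty)}$. Let $f_0=f$ and $f_{n+1}=f+\mathcal Af_n$. These Picard iterates increase to the unique locally bounded solution of $\psi=f+\mathcal A\psi$ that vanishes on $(0,b_1)$. This solution jumps by $\lambda_j$ at $b_j$. Between the jumps it satisfies the differential equation in (3.4) with $\kappa=0$.

Apply (3.5) successively on $[b_1,b_2],\dots,[b_k,b]$, and let $b\to\infty$ as in the proof of Corollary 3.1. The result is
$$\mathbb E\exp\Bigl(-2\sum_j\lambda_jT_{b_j}\Bigr)=e^{-\mathcal J\psi}. \tag{3.10}$$

Now write $\langle h,\Pi_n\rangle=\sum_{(\beta,s)\in\Pi_n}h(\beta)s$. The exponential formula for Poisson processes and (3.9) give
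$$\mathbb E\bigl(e^{-2\langle h,\Pi_{n+1}\rangle}\mid\Pi_0,\dots,\Pi_n\bigr)=e^{-2\langle\mathcal Ah,\Pi_n\rangle},\qquad\mathbb E\,e^{-2\langle h,\Pi_0\rangle}=e^{-\mathcal Jh}.$$
Integrating out one generation at a time, we obtain
$$\mathbb E\exp\Bigl(-2\sum_{0\le i\le n}\langle f,\Pi_i\rangle\Bigr)=e^{-\mathcal Jf_n}\longrightarrow e^{-\mathcal J\psi}.$$
Comparison with (3.10) shows that the two sides of (3.8) have the same finite-dimensional distributions. Both are monotone and left-continuous, so their jumps also have the same law. Distinct points of $\Pi$ almost surely have distinct slopes, and the jumps of $T$ are the faces of $\widehat Z$. This completes the proof. ∎

In particular, $T$ is an infinitely divisible process, and the faces of $\widehat Y$ cover $[0,1]$ up to a null set. There are ancestors of arbitrarily large slope, and $\nu_b$ has infinite mass, so the slopes in $\Pi_1$ are dense. Hence $T$ is strictly decreasing and $\widehat Y$ is $C^1$ on $(0,1)$.

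**Remark 3.2.** By Groeneboom's theorem, the faces of the majorant of $W/2$ are Poisson with intensity $2s\,\nu_b(ds)\,db$. So $\Pi_0$ has the law of these faces, each kept with probability $\frac12$. Formula (3.3) says that $T$ is a time-inhomogeneous continuous-state branching process with immigration; compare Kawazu and Watanabe (1971).

**Remark 3.3.** Start sticky particles of unit density on $[0,\infty)$ with velocities $-W$, and leave the negative half-line empty. At time $1/(2b)$, the leading cluster has mass $T_b$ and position $-M_b/(2b)$. Theorem 3.2 therefore describes its whole history. The intensities of all generations add up to $(T_b+s)\,\nu_b(ds)\,db$, which displays the additive kernel of Bertoin (2000).

### 3.4. Counting the short faces

For a compact interval $J\subset(0,1)$, let $n_\varepsilon(J)$ be the number of faces of $\widehat Y$ that are contained in $J$ and longer than $\varepsilon$.

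**Corollary 3.2.** *Almost surely, for all such $J$,*
$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,n_\varepsilon(J)=-\sqrt{\frac2\pi}\int_Jx(1-x)\,d\widehat Y'(x).$$
*Since $\widehat Y(0)=\widehat Y(1)=0$, the intervals occupied by the faces determine $\widehat Y$.*

*Proof.* We may identify the faces of $\widehat Z$ with $\Pi$. Fix $0<c<b$, let $k_\varepsilon$ count the points of $\Pi$ in $[c,b]\times(\varepsilon,\infty)$, and put
$$A_\varepsilon=\int_c^b\int_\varepsilon^\infty(T_\beta+s)\,\nu_\beta(ds)\,d\beta.$$
The difference $k_\varepsilon-A_\varepsilon$ is a sum, over the generations, of conditionally centred Poisson variables. Hence
$$\mathbb E(k_\varepsilon-A_\varepsilon)^2=\mathbb EA_\varepsilon=O(\varepsilon^{-1/2}).$$
Also $\sqrt\varepsilon A_\varepsilon\to\sqrt{2/\pi}\int_c^bT_\beta\,d\beta$. The Borel-Cantelli lemma along $\varepsilon=j^{-4}$, together with the monotonicity of $k_\varepsilon$, gives
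$$\sqrt\varepsilon\,k_\varepsilon\to\sqrt{2/\pi}\,(M_c-M_b)\quad\text{almost surely}.$$
This holds simultaneously for rational $c<b$, and then for all $c<b$ by the continuity of $M$.

The tangent to $\widehat Y$ at $x$ is $\ell_{a(x),b(x)}$, where $a(x)=\widehat Y(x)-x\widehat Y'(x)=M_{b(x)}$. A face of $\widehat Z$ of length $s$ is mapped to a face $[x_-,x_+]$ of length $s(1-x_-)(1-x_+)$. So for $J=[x_1,x_2]$, the lower and upper limits of $\sqrt{\pi\varepsilon/2}\;n_\varepsilon(J)$ lie between
$$(1-x_2)\bigl(a(x_2)-a(x_1)\bigr)\quad\text{and}\quad(1-x_1)\bigl(a(x_2)-a(x_1)\bigr).$$
Subdividing $J$ loses at most one face at each division point. Refining the subdivision and using $da=-x\,d\widehat Y'$ proves the claim. ∎

## 4. The maximum and the maximizer

### 4.1. The joint distribution

For $\gamma\in\mathbb R$ let $H_\gamma=\max_{0\le x\le1}(Y(x)-\gamma x)$, and let $\Theta_\gamma$ be the largest maximizer. Write $H=H_0$ and $\Theta=\Theta_0$.

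**Theorem 4.1.** *For every $\gamma$, the pair $(H_\gamma,\Theta_\gamma)$ has the density*
$$\frac{2\sqrt{3ab}}{\pi\,(x(1-x))^{3/2}}\exp\Bigl(-2a^2\,\frac{1-x}x-2ab-2b^2\,\frac x{1-x}\Bigr),\qquad b=a+\gamma, \tag{4.1}$$
*on the set of $(a,x)$ with $a>\max(0,-\gamma)$ and $0<x<1$. In particular,*
$$\Bigl(\sqrt{12}\,H,\ \frac{2H(2\Theta-1)}{\sqrt{\Theta(1-\Theta)}}\Bigr)\overset d=(|\xi_1|,\xi_2), \tag{4.2}$$
*where $\xi_1$ and $\xi_2$ are independent standard normal variables.*

*Proof.* The supporting line $\ell_{M_b,b}$ has slope $\gamma(b)=b-M_b$. By Section 2.3, this is an increasing, locally Lipschitz bijection from $(0,\infty)$ onto $\mathbb R$, with derivative $1+T_b$ almost everywhere. Moreover,
$$H_{\gamma(b)}=M_b,\qquad\Theta_{\gamma(b)}=\frac{T_b}{1+T_b}.$$
So $(H_\gamma,\Theta_\gamma)$ lies in the stated open set. For measurable $\phi\ge0$, a pathwise change of variables and Corollary 3.1 give
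$$\int_{\mathbb R}\mathbb E\,\phi(\gamma,H_\gamma,\Theta_\gamma)\,d\gamma=\iiint\phi\Bigl(b-a,a,\frac t{1+t}\Bigr)(1+t)\,\rho_b(a,t)\,da\,dt\,db.$$
With $t=x/(1-x)$ we have $(1+t)t^{-3/2}dt=(x(1-x))^{-3/2}dx$. This proves (4.1) for almost every $\gamma$.

Given any $\gamma$, choose such values $\gamma_n\to\gamma$. By (F1), $(H_{\gamma_n},\Theta_{\gamma_n})\to(H_\gamma,\Theta_\gamma)$ almost surely. The densities converge locally uniformly on the open set belonging to $\gamma$. Hence (4.1) holds for $\gamma$ as well.

Finally take $\gamma=0$ and put $u=(2x-1)/\sqrt{x(1-x)}$. Then
$$du=\tfrac12(x(1-x))^{-3/2}dx,\qquad\frac{1-x}x+1+\frac x{1-x}=u^2+3.$$
The density in $(a,u)$ is therefore $\frac{4\sqrt3}\pi\,a\,e^{-6a^2-2a^2u^2}$. The map $(a,u)\mapsto(\sqrt{12}\,a,2au)$ has Jacobian $4\sqrt3\,a$, and (4.2) follows. ∎

Taking the ratio of the two coordinates in (4.2) shows that $(2\Theta-1)/\sqrt{3\Theta(1-\Theta)}$ is standard Cauchy. Thus
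$$\mathbb P(\Theta\le x)=\frac12+\frac1\pi\arctan\frac{2x-1}{\sqrt{3x(1-x)}},$$
whose derivative is the density in Table 1.1. Since $\operatorname{Var}Y(\frac12)=\frac1{12}$, the law of the maximum takes the form of a reflection principle:
$$\mathbb P(H>h)=2\,\mathbb P\bigl(Y(\tfrac12)>h\bigr)\qquad(h\ge0).$$
As a check, (4.1) is invariant under $(a,b,x)\mapsto(b,a,1-x)$. The reflection symmetry of $Y$ requires this, and the proof did not use it.

### 4.2. The maximum-type statistic in terms of the samples

Let $H_N=\max_xY_N(x)$, with $Y_N(0)=Y_N(1)=0$, and let $\Theta_N$ be the largest maximizer. By (1.1), $H_N$ scans the sample for a V-shaped departure from the uniform density, and $\Theta_N$ estimates the position of the kink.

**Corollary 4.1.** *Under the null hypothesis, $(H_N,\Theta_N)\overset d\to(H,\Theta)$, and*
$$\sup_{h\ge0}\bigl|\mathbb P(H_N\le h)-\operatorname{erf}(\sqrt6\,h)\bigr|=O(N^{-1/2}\log N).$$
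*Also $\max|Y_N|\overset d\to\max|Y|$. For $h>0$ and $p=1-\operatorname{erf}(\sqrt6\,h)$,*
$$2p-p^2\le\mathbb P(\max|Y|>h)\le2p. \tag{4.3}$$

*Proof.* Let $B_N$ be the uniform empirical process. Since $\int_0^1g_x=0$, integration by parts gives
$$Y_N(x)=-\int_0^1g_x'(t)B_N(t)\,dt.$$
The same formula with a Brownian bridge in place of $B_N$ gives a version of $Y$. By (1.1), $\int_0^1|g_x'|=1+4x(1-x)\le2$.

Komlós, Major and Tusnády (1975) couple $B_N$ with a Brownian bridge to within $O(N^{-1/2}\log N)$ in the uniform norm, outside an event of probability $O(1/N)$. Hence $Y_N$ and $Y$ can be coupled with the same accuracy. The limit statements now follow from (F1) and the boundedness of the density of $H$.

The upper bound in (4.3) is the union bound. For the lower bound, note that the covariance (1.2) is nonnegative. By Pitt (1982), increasing functions of finitely many values of $Y$ are then nonnegatively correlated. Passing to the limit along finite grids gives $\mathbb P(\max Y>h,\ \min Y<-h)\le p^2$. ∎

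In particular, the test that rejects when $\sqrt{12}\,H_N>1.960$ has asymptotic size $0.05$. The two-sided test that rejects when $\sqrt{12}\max|Y_N|$ exceeds the upper $0.0125$ normal quantile, about $2.241$, has asymptotic size between $0.0493$ and $0.05$.
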